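# Scalable Decomposition for Chains of Coupled Linear Markets with Polylogarithmic Communication on Every Link

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much information coupled markets must exchange to reach their joint optimum when every operator keeps its own model and talks only to its neighbours. We consider a feasible linear program with bounded variables and normalized data, distributed over a chain or tree of markets. Each market holds at most $D$ connecting variables. We give a deterministic protocol that finds an $\varepsilon$-feasible, $\varepsilon$-optimal solution while sending $\mathrm{poly}(D,\log(N/\varepsilon))$ bits over every link, where $N$ is the size of the whole system. The published guarantees known to us are exponential in $D$, polynomial in $1/\varepsilon$, or polynomial in the number of markets. The local work of a market is polynomial in its own size, $D$ and $\log(N/\varepsilon)$. The protocol maintains a multi-level ellipsoid whose axes are weighted by the cost of communicating along them. The communication bound extends to networks of bounded treewidth, to bounded Lipschitz convex costs, and to the computation of Benders cuts when a bound on the multipliers is known. In contrast, one forward pass followed by one backward pass can require exponentially many bits in $D$. The results are worst-case bounds with large exponents, and no numerical study is reported.

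*Keywords:* Sequential markets, Benders decomposition, Communication complexity, Staircase linear programs.

## 1. Introduction

Energy markets are often coupled in chains. Electricity dispatch creates gas demand, gas use creates demand for emission allowances, and storage ties each trading period to the next. Distribution and transmission markets are linked in a similar way (Ananduta et al., 2024). Each interface involves few quantities, while the models on either side are large and often confidential (Fioretto et al., 2019). A coordination scheme should therefore leave each model with its owner and send little across each interface.

Multi-level models let a leader anticipate such a chain. Byeon and Van Hentenryck (2020) merged two sequential markets into one weighted problem, and later separated the resulting Benders subproblem into a primal and a dual part (Byeon and Van Hentenryck, 2022). Xia et al. (2025) extended this approach to $n$ markets in their Mixed-Integer Multi-Level problem with Sequential Followers (MIMLSF). Their Theorem 3.3 splits the subproblem market by market, so that only connecting variables pass between operators. It requires a special upper-level objective and excludes constraints that mix the prices of several markets. In their other cases a linear program coupling all $n$ markets remains. This raises the general question of how little communication suffices to solve an arbitrary linear program that is spread along a chain.

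For two parties and $d$ connecting variables, $\mathrm{poly}(d,\log(1/\varepsilon))$ bits suffice (Tsitsiklis and Luo, 1987). For many parties, each known approach gives up one of three properties. Nested Benders decomposition (Birge, 1985) passes only cuts between neighbours, but its iteration bounds are exponential in $d$ (Lan, 2022), and this growth does occur (Zhang and Sun, 2022). Decentralized first-order methods avoid it, but on nonsmooth problems their cost is polynomial in $1/\varepsilon$ (Scaman et al., 2018). Interior-point methods compute each Newton step by message passing (Khoshfetrat Pakazad et al., 2017), but their worst-case bounds on the number of steps grow at least as $\sqrt n$, and every step crosses every link.

The closest recent results concern other resources. Dong et al. (2021) solve linear programs of small treewidth in nearly linear time with a centralized randomized algorithm, which still takes about $\sqrt n$ global steps. Dong et al. (2022) minimize a decomposable convex function with nearly linearly many oracle calls in total, and Ghadiri et al. (2024) give communication bounds for this problem with a shared blackboard. When a central coordinator or blackboard is placed on a chain, an adjacent link carries the traffic of about half of the markets. We know of no earlier per-link bound that is polynomial in $d$ and $\log(1/\varepsilon)$ and subpolynomial in $n$.

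This paper makes three contributions.

1. *Polylogarithmic communication on every link.* For feasible linear programs with bounded variables and normalized data, on networks of bounded treewidth, we obtain such a bound (Theorem 2.1). No central coordinator, Slater condition or recourse assumption is needed.
2. *A dedicated decomposition with a local optimality certificate.* Every correction is confined to one stretch of the network, and it lowers a potential in proportion to the cost of using that stretch. When no stretch admits a correction, the solution is globally near-optimal (Theorems 3.1–3.3).
3. *Benders cuts and limits.* Given a bound on the multipliers, the protocol produces valid and nearly tight Benders cuts (Corollary 4.1). We also show that $\Omega(d\log(1/\varepsilon))$ bits per link are necessary, and that a single forward and backward pass can need exponentially more (Proposition 5.1).

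Several ingredients come from earlier work. With equal weights and an unrestricted ellipsoid, our potential is essentially the Lewis-ellipsoid barrier (Lewis, 1978; Lee and Sidford, 2019). The ordering of variables is nested dissection (George, 1973), and Dong et al. (2021) also use a multiscale representation. Charging local corrections to a global potential appears in Kelner et al. (2013) and Chen et al. (2022), and weight doubling goes back to Clarkson (1995). The new steps are to weight the axes of the ellipsoid by communication cost and to show that these weights make the Newton system diagonally dominant.

Section 2 states the model and the main theorem. Section 3 develops the protocol, and Section 4 applies it to Benders cuts, convex markets and the MIMLSF problem. Section 5 gives lower bounds, and Section 6 concludes. The appendices contain the proofs.

## 2. Joint Clearing with Limited Information Exchange

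This section defines the problem and the communication model. We write $[n]=\{1,\dots,n\}$, and $\log$ has base two.

The markets are the $n\ge2$ vertices of a connected graph of treewidth at most $\tau$. Chains and trees have $\tau=1$. Each link carries one or more *connecting variables*, which are held by both of its ends. Every other variable is *private* to one market. No market holds more than $D$ connecting variables. With $V$ the set of variables, the joint problem is

$$
\mathrm{OPT}=\min_{x\in[-1,1]^V}\ \sum_{i=1}^n c_i^Tx\qquad\text{s.t.}\quad a_j^Tx\ge b_j,\quad j\in J_i,\ i\in[n]. \tag{1}
$$

The data $c_i$ and $(a_j,b_j)_{j\in J_i}$ are rational. They belong to market $i$ and involve only variables that it holds. An equation is written as two inequalities.

**Assumption 1.** Problem (1) is feasible, and $\|c_i\|_1$, $\|a_j\|_1$ and $|b_j|$ are at most one.

Any feasible linear program with bounded variables can be rescaled to this form. Accuracy is measured after rescaling. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point of $[-1,1]^V$ that violates each constraint by at most $\varepsilon$ and costs at most $\mathrm{OPT}+\varepsilon$.

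**Assumption 2.** Each market knows its own data, the network with the number of variables on each link, $\varepsilon$, and a common bound $N\ge\max\{n,|V|,\sum_i|J_i|\}$.

A protocol lets the markets exchange bits over links. Timing and silence carry no information. At the end each market outputs the variables that it holds, and the two holders of a connecting variable must agree exactly. Put $L=\lceil\log(N/\varepsilon)\rceil$.

**Theorem 2.1.** *Under Assumptions 1 and 2, a deterministic protocol computes an $\varepsilon$-solution of (1) with the following properties. Here $h\le(\tau+1)D\log n$ is the height of the hierarchy in Section 3.1, which is computed beforehand from the public network.*

1. *Every link carries $O(h^5L^4\log n)$ bits in total.*
2. *The number of bit operations of each market is polynomial in $h$, $L$ and the encoding length of its own data.*

*Proof.* See Appendix D. ∎

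For a chain with $d$ variables per link, the bound is $O(d^5L^4\log^6n)$ bits. Both the number of markets and their private sizes enter only through logarithms. If the markets in a chain have bounded size, the total work is $n\cdot\mathrm{polylog}(n/\varepsilon)$. In that case the protocol is also a deterministic algorithm that runs in nearly linear time.

## 3. Dedicated Decomposition with a Multi-level Ellipsoid

This section constructs the protocol. We arrange the variables in a hierarchy, define local corrections, show that they detect any large optimality gap, and then balance their use across the network.

### 3.1. Standard Form and the Hierarchy of Variables

We may assume that $\varepsilon$ is a power of two. Give market $i$ a new private variable $\sigma_i\in[-1,1]$ and put $t_i=2(1+\sigma_i)$. Replace its constraints by $a_j^Tx+t_i\ge b_j$, and add $(3N/\varepsilon)t_i$ to its cost. The new optimum is at most OPT. A feasible point within $\varepsilon$ of that optimum therefore has original cost at most $\mathrm{OPT}+\varepsilon$, and it satisfies $(3N/\varepsilon)\sum_it_i\le2n+\varepsilon\le3N$. Hence it is an $\varepsilon$-solution.

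Now divide each relaxed constraint by its slack at the origin, which is $2-b_j\in[1,3]$. Divide the costs by $7N^2/\varepsilon$, and assign the bounds $1\pm x_v\ge0$ to one holder of $v$. Reusing the symbols, we obtain

$$
f^*=\min\ c^Tx\qquad\text{s.t.}\quad s_j(x):=1+a_j^Tx\ge0,\quad j\in[m]. \tag{2}
$$

Here $c=\sum_ic_i$, $\sum_i\|c_i\|_1\le1$ and $\|a_j\|_1\le3$. Every feasible point has $|c^Tx|\le1$ and $s_j(x)\le4$.

Let $R=2^\lambda$ be the least power of two that is at least $\max\{2^{12},7N^2/\varepsilon^2\}$. Then $\lambda=O(L)$, and $R$ bounds $n$, $m$ and the number of variables. It suffices to find a feasible point of (2) with $c^Tx\le f^*+1/R$.

A graph of treewidth at most $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves components with at most half of the vertices (Robertson and Seymour, 1986). List first the links incident with such a set, and then treat each remaining component in the same way. List the connecting variables in the order of their links, followed by the private variables.

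Each variable $v$ has a *cluster* $C_v$ of markets. If $v$ lies on a link, then $C_v$ is the component containing that link after all earlier links are deleted. If $v$ is private to market $i$, then $C_v=\{i\}$. In both cases $C_v$ is connected and contains the holders of $v$.

If $u$ is listed before $v$, then either $C_v\subseteq C_u$ or the two clusters are disjoint. In the first case we write $u\prec v$ and call $v$ a *descendant* of $u$. This arranges the variables in a rooted tree in which each variable has at most two children. Incomparable variables have disjoint clusters, so each set $\Pi_i=\{v:i\in C_v\}$ is totally ordered.

Let $h\ge1$ be the largest number of connecting variables in any $\Pi_i$. A market takes part in at most $\log n$ rounds of the splitting, and each round lists at most $(\tau+1)D$ variables. Hence $h\le(\tau+1)D\log n$, and also $h\le R$. We fix

$$
\delta=R^{-2},\quad p=3\lambda,\quad\theta=\frac1{16h},\quad\Lambda=8h\lambda,\quad\beta=\frac{\theta^2}{128p},\quad K=\frac{9\Lambda}{\beta}. \tag{3}
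$$

Each market has a *load* $\ell_i>0$, which acts as the current price of involving it in a correction. Put $W=\sum_i\ell_i$. Let $q_v=1$ for a connecting variable. For a private variable, let $q_v$ be the number of private variables of its market. The weight, tolerance and step length of $v$ are

$$
w_v=\frac1{q_v}\sum_{i\in C_v}\ell_i,\qquad\theta_v=\frac\theta{q_v},\qquad\eta_v=\frac{\theta_v}{32p}. \tag{4}
$$

For all positive loads,

$$
\sum_{v\in\Pi_i}\theta_v\le\frac18,\qquad\sum_vw_v\le2hW,\qquad\sum_{u\succ v}\theta_u^2w_u\le\frac{\theta_vw_v}{16}. \tag{5}
$$

The first two inequalities follow from $\sum_{v\in\Pi_i}1/q_v\le h+1\le2h$. For the third, if $v$ is connecting then $\sum_{u\succ v}w_u\le hw_v$, so the sum is at most $h\theta^2w_v$. If $v$ is private, the sum is at most $q_v\theta_v^2w_v=\theta\,\theta_vw_v$.

### 3.2. The Potential and Its Elementary Moves

Besides the loads, the state consists of a point $x$ with all slacks $s_j=s_j(x)$ positive and a square matrix $E$. Column $E_v$ is supported on $v$ and its descendants, and its diagonal entry $e_v$ is positive. Thus $E$ is triangular and invertible. We regard the columns as the axes of an ellipsoid centred at $x$. Define

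$$
\alpha_{jv}=\frac{a_j^TE_v}{s_j},\qquad\rho_j=\frac{\delta^2}{s_j^2}+\sum_v\alpha_{jv}^2,\qquad P=\sum_j\rho_j^p. \tag{6}
$$

If constraint $j$ belongs to market $i$, then $\alpha_{jv}=0$ unless $v\in\Pi_i$. The potential is

$$
\Phi=c^Tx+\frac P{2p}+\sum_vw_v\ln\frac2{e_v}. \tag{7}
$$

The second term keeps the ellipsoid approximately inside the feasible region. The third rewards width, most strongly along axes that are expensive to communicate.

A *move* at $v$ with step $t$ adds $tE_v$ either to $x$ (type $0$) or to one column $E_u$ with $u\preceq v$ (type $u$). It preserves the support pattern of $E$, and it changes only entries that belong to variables held within $C_v$. Only a move of type $v$ changes a diagonal entry, which it multiplies by $1+t$.

Put $G_{uv}=\sum_j\rho_j^{p-1}\alpha_{ju}\alpha_{jv}$. This is zero when $u$ and $v$ are incomparable. The derivatives of $\Phi$ along the moves at $v$ are

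$$
g_{v,0}=c^TE_v-\sum_j\rho_j^p\alpha_{jv},\qquad g_{v,u}=G_{uv}\ \ (u\prec v),\qquad g_{v,v}=G_{vv}-w_v. \tag{8}
$$

Each is a sum of terms known to individual markets in $C_v$.

We call $v$ *settled* if $|g_{v,k}|\le\theta_vw_v$ for every type $k$. A *test* at $v$ computes estimates $\tilde g_{v,k}$ with error at most $\theta_vw_v/4$. It passes if every estimate has absolute value at most $3\theta_vw_v/4$, in which case $v$ is settled. Otherwise it selects a type $k$ maximizing $|\tilde g_{v,k}|$ and the step $t=-\eta_v\,\mathrm{sign}(\tilde g_{v,k})$.

**Theorem 3.1.** *Suppose that $\rho_j\le2$ for all $j$ and that the test at $v$ fails. The selected move keeps every slack positive, leaves every $\rho_j\le4$, and decreases $\Phi$ by at least $\beta q_v^{-3}\sum_{i\in C_v}\ell_i$.*

*Proof.* See Appendix A. ∎

A move that needs communication therefore gains a fixed fraction of the total load of the markets involved.

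### 3.3. A Local Certificate of Global Optimality

Small errors on many links could add up to a large error along a chain. The next theorem shows that the weights (4) prevent this.

**Theorem 3.2.** *If every variable is settled and $e_v\ge R^{-5}$ for all $v$, then*
$$\Phi-f^*\le2\Lambda W+17\delta.$$

*Proof.* See Appendix B. ∎

A variable has few ancestors, and its many descendants have a total weight comparable to its own. By (5), the matrix $G$ is then diagonally dominant after scaling. Solving a linear system in $G$ gives nearly nonnegative dual multipliers, which bound the gap.

### 3.4. The Protocol and the Balancing of Traffic

Theorem 3.1 bounds the total traffic, but that traffic could concentrate on a few links. To prevent this, each market keeps a counter $\kappa_i$ and doubles its load when it has been used often.

> **Algorithm 1.** Start from $x=0$ and $E=\delta I$. For $U=2,1,\tfrac12,\dots,2/R$, run one *phase*: set $\ell_i=U/(16\Lambda n)$ and $\kappa_i=0$ for all $i$, and call SETTLE at the root. After the last phase, return $x$.
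>
> **SETTLE$(v)$** repeats the following steps.
> 1. Call SETTLE at each child of $v$, one after the other.
> 2. Perform the test at $v$. If it passes, return.
> 3. Apply the selected move.
> 4. Each market $i\in C_v$ adds $q_v^{-3}$ to $\kappa_i$. If now $\kappa_i\ge K$, it doubles $\ell_i$ and resets $\kappa_i$ to zero.

**Theorem 3.3.** *Algorithm 1 terminates with a feasible point of (2) satisfying $c^Tx\le f^*+1/R$. In each of its $\lambda+1$ phases, the total amount added to any one counter is at most $Q=(K+1)\log(6n)$.*

*Proof.* See Appendix C. ∎

The recursion depth does not multiply the number of moves. A descendant is tested again after an ancestor moves, but every move that follows is paid for by the same global potential.

## 4. Benders Cuts, Convex Markets and the MIMLSF Problem

This section applies Theorem 2.1 to the subproblems that arise in market coordination.

### 4.1. Benders Cuts

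Let the right-hand sides of (1) be affine functions $b_j(z)$ of a leader's decision $z$. In this subsection $a_j$ and $c_i$ denote the original data. By weak duality over the box, every $y\ge0$ gives a cut that is valid for all $z$:

$$
\mathrm{OPT}(z)\ \ge\ \sum_jy_jb_j(z)-\Big\|\sum_ic_i-\sum_jy_ja_j\Big\|_1. \tag{9}
$$

**Corollary 4.1.** *Suppose that Assumptions 1 and 2 hold at $\hat z$. Suppose also that some $y$ making (9) tight at $\hat z$ has entries in $[0,Y]$, for a known integer $Y\ge1$. Then the markets can compute multipliers $y\ge0$, each market obtaining its own, for which (9) is within $\varepsilon$ of equality at $\hat z$. Every link carries $O(h^5(L+\log Y)^4\log n)$ bits.*

*Proof.* See Appendix E. ∎

### 4.2. Convex Markets

The number of constraints enters the communication bound only through its logarithm. A convex market can therefore be replaced by a very fine polyhedral model.

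**Corollary 4.2.** *Let market $i$ have a private convex cost $F_i$ on the box of its connecting variables, with $|F_i|\le1$ and Lipschitz constant one in the maximum norm. If the network and $\varepsilon$ are known and local computation is unrestricted, then $\sum_iF_i$ can be minimized to within $\varepsilon$ with $\mathrm{poly}(\tau,D,\log(n/\varepsilon))$ bits on every link.*

*Proof.* See Appendix E. ∎

### 4.3. Relationship with the MIMLSF Problem

Fix the leader's decision in the single-level model of Xia et al. (2025) with linear followers. In their notation, what remains is a linear program in the primal and dual variables $(x_i,y_i)$ of the markets and some local auxiliary variables. Consecutive markets interact through $B_{i+1}x_i$ and $B_{i+1}^Ty_{i+1}$. One strong-duality row and some number $k$ of complicating dual rows involve all the markets, and each such row can be passed along the chain as a running sum.

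If every $B_i$ has at most $d$ nonzero columns, this is a chain with at most $2d+k+1$ variables per link. Whenever it is feasible and its variables are bounded, Theorem 2.1 applies after rescaling. Corollary 4.1 then gives an optimality cut, provided that a bound on the multipliers is known. Neither a special upper-level objective nor the absence of complicating rows is needed.

The protocol does not remove the scaling factors $\gamma_i$ of that model. Resolving a market with factor $\gamma_n=(1-\gamma)^{n-1}$ requires $L$ of order at least $\log(1/\gamma_n)$, which grows linearly with $n$. Our bound is polylogarithmic in $n$ when $N/\varepsilon$ is polynomial in $n$, as in the joint clearing of many periods or areas with comparable costs.

## 5. Limits on Information Exchange

Two standard counting arguments put Theorem 2.1 in context. The first follows Tsitsiklis and Luo (1987). Finer trade-offs between rounds and bits, in the spirit of the second, are given by Assadi et al. (2019).

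**Proposition 5.1.** *Consider deterministic protocols that find an $\varepsilon$-solution for every instance satisfying Assumptions 1 and 2 on a given chain.*

1. *For $\varepsilon\le1/8$, any given link with $d$ variables carries $\Omega(d\log(1/\varepsilon))$ bits on some instance.*
2. *Let two markets share $d\ge2$ variables, and suppose that $k=\lfloor(32d\varepsilon)^{-1/2}\rfloor\ge2$. If the protocol consists of one forward message followed by one backward message, then the forward message has at least $k^{d-1}$ bits on some instance with $N=k^{d-1}+2d$.*

*Proof.* See Appendix F. ∎

The instances in part 2 have $L=O(d\log(1/\varepsilon))$, so Algorithm 1 solves them with $\mathrm{poly}(d,\log(1/\varepsilon))$ bits. Repeated interaction is thus necessary for a general result of this kind.

## 6. Conclusion

Feasible linear markets with bounded variables and normalized data, coupled along a chain or another network of bounded treewidth, can be cleared jointly to accuracy $\varepsilon$ without pooling their models. The traffic on each link is polynomial in the number of connecting variables per market and in $\log(N/\varepsilon)$. The proof combines a potential weighted by communication cost, a certificate based on diagonal dominance, and a doubling rule that spreads the work.

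Several questions remain. We have not optimized the exponents, and the present constants are too large for practical use. The protocol limits the amount of information exchanged but gives no formal privacy guarantee. Finally, its traffic on a chain is that of polylogarithmically many sweeps, but it revisits short stretches instead of following a fixed sweep schedule. We do not know whether polylogarithmically many complete forward and backward sweeps with short messages suffice.

## Appendix A. Proof of Theorem 3.1

Consider a move at $v$ of type $k$ with $|t|=\eta_v$. For a constraint $j$, put $r_j=|t\alpha_{jv}|/\sqrt{\rho_j}\le\eta_v$, and write $\rho_j'$ for the value of $\rho_j$ after the move.

For a move of type $u$, put $\chi_j=t\alpha_{ju}\alpha_{jv}/\rho_j$. Then $|\chi_j|\le r_j$ and $\rho_j'=\rho_j(1+2\chi_j+r_j^2)$.

For a move of type $0$, put $\chi_j=-t\alpha_{jv}$. Then $|\chi_j|\le\sqrt2\,r_j$. The slack is multiplied by $1-\chi_j>0$, and $\rho_j'=\rho_j(1-\chi_j)^{-2}$.

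Since $-\ln(1-\chi)\le\chi+\chi^2$ for $|\chi|\le1/2$, both cases give

$$
\rho_j'\le\rho_j\exp(2\chi_j+4r_j^2),\qquad|2\chi_j+4r_j^2|\le3r_j\le1/p.
$$

In particular $\rho_j'\le4$. Using $e^Z\le1+Z+Z^2$ for $|Z|\le1$, and $p\ge4$, we obtain

$$
\frac{(\rho_j')^p-\rho_j^p}{2p}\le\rho_j^p\Big(\chi_j+2r_j^2+\tfrac92pr_j^2\Big)\le\rho_j^p(\chi_j+5pr_j^2).
$$

We have $\sum_j\rho_j^pr_j^2=t^2G_{vv}$. The logarithmic term of $\Phi$ changes only for type $v$, and then by $-w_v\ln(1+t)\le-w_vt+w_vt^2$. Summing all contributions gives

$$
\Delta\Phi\le t\,g_{v,k}+t^2(5pG_{vv}+w_v).
$$

Let $\bar g=|g_{v,k}|$. Because the test failed, $\bar g\ge\theta_vw_v/2$, and $g_{v,k}$ has the sign of its estimate. The choice of $k$ gives $|g_{v,v}|\le\bar g+\theta_vw_v/2\le2\bar g$, so $G_{vv}\le w_v+2\bar g$. Since $\theta_v\le1/16$,

$$
5pG_{vv}+w_v\le6pw_v+10p\bar g\le13p\bar g/\theta_v.
$$

It follows that

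$$
\Delta\Phi\le-\eta_v\bar g\Big(1-\frac{13}{32}\Big)\le-\frac{\theta_v^2w_v}{128p}=-\beta q_v^{-3}\sum_{i\in C_v}\ell_i.\qquad∎
$$

## Appendix B. Proof of Theorem 3.2

**Lemma B.1.** *Let $S$ be a nonempty set of settled variables. Then $G_{SS}$ is positive definite. If $G_{SS}\xi=\psi$ and $|\psi_v|\le\theta_vw_v$ for all $v\in S$, then $|\xi_v|\le2\theta_v$ for all $v\in S$.*

*Proof.* Let $G_{SS}\xi=\psi$ for any $\psi$, and let $v$ attain $M=\max_{u\in S}|\xi_u|/\theta_u$. Row $v$ reads

$$
w_v\xi_v=\psi_v-\sum_{u\in S,\,u\preceq v}g_{v,u}\xi_u-\sum_{u\in S,\,u\succ v}g_{u,v}\xi_u.
$$

All $u\preceq v$ lie in $\Pi_i$ for any $i\in C_v$. Since the variables in $S$ are settled, (5) gives

$$
\theta_vw_vM\le|\psi_v|+\theta_vw_vM\sum_{u\preceq v}\theta_u+M\sum_{u\succ v}\theta_u^2w_u\le|\psi_v|+\tfrac3{16}\theta_vw_vM.
$$

Taking $\psi=0$ shows that the positive semidefinite matrix $G_{SS}$ is nonsingular. If $|\psi_v|\le\theta_vw_v$, then $M\le16/13\le2$. ∎

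*Step 1: multipliers.* Apply the lemma to all variables, with $\psi_v=g_{v,0}$. Define

$$
\omega_j=\rho_j^p+\rho_j^{p-1}\sum_v\alpha_{jv}\xi_v.
$$

The equation $G\xi=\psi$ says that $E^T\big(c-\sum_j\omega_ja_j/s_j\big)=0$. Since $E$ is invertible, $c=\sum_j\omega_ja_j/s_j$. Every feasible $x'$ therefore satisfies

$$
c^T(x-x')+\sum_j\omega_j\frac{s_j(x')}{s_j}=\sum_j\omega_j. \tag{B.1}
$$

If $j$ belongs to market $i$, then $\big|\sum_v\alpha_{jv}\xi_v\big|\le\sqrt{\rho_j}\sum_{v\in\Pi_i}2\theta_v\le\sqrt{\rho_j}/4$. Hence $|\omega_j-\rho_j^p|\le\rho_j^{p-1/2}/4$, and there are two cases.

- If $\rho_j\ge1/4$, then $\rho_j^p/2\le\omega_j\le3\rho_j^p/2$.
- If $\rho_j<1/4$, then $|\omega_j-\rho_j^p|\le4^{-p}=R^{-6}$. Also $s_j(x')/s_j\le4\sqrt{\rho_j}/\delta\le2R^2$.

Since $mR^{-6}(1+2R^2)\le\delta$, identity (B.1) yields

$$
c^T(x-x')+\frac12\sum_j\rho_j^p\,\frac{s_j(x')}{s_j}\le\frac32P+\delta.
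$$

Choose for $x'$ first an optimal point, and then the origin, where all slacks equal one. This gives

$$
c^Tx-f^*\le\tfrac32P+\delta,\qquad\sum_j\frac{\rho_j^p}{s_j}\le3P+3. \tag{B.2}
$$

*Step 2: the size of $P$.* By (6),

$$
P=\sum_vG_{vv}+\sum_j\rho_j^{p-1}\frac{\delta^2}{s_j^2}.
$$

The first sum is at most $\frac{17}{16}\sum_vw_v\le\frac{17}8hW$. In the second sum we use $\delta/s_j\le\sqrt{\rho_j}$. A term with $\rho_j\ge1/4$ is at most $2\delta\rho_j^p/s_j$. Any other term is at most $\rho_j^p\le R^{-6}$, and these terms total at most $\delta$. By (B.2), $P\le\frac{17}8hW+\delta(6P+7)$. Therefore $P\le3hW+8\delta$.

*Step 3: the potential.* Since $\ln(2/e_v)\le\ln(2R^5)\le4\lambda$, the last term of (7) is at most $8h\lambda W=\Lambda W$. Using $6h\le\Lambda$, we conclude that

$$
\Phi-f^*\le2P+\delta+\Lambda W\le(6h+\Lambda)W+17\delta\le2\Lambda W+17\delta.\qquad∎
$$

## Appendix C. Proof of Theorem 3.3

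*Step 1: the effect of SETTLE.* When SETTLE$(v)$ returns, $v$ and all its descendants are settled. To see this, note that distinct children have disjoint clusters. Moves and doublings in the subtree of one child thus change no derivative or weight in the subtree of another. By induction from the leaves, all descendants of $v$ are settled whenever $v$ is tested. A passing test changes nothing.

*Step 2: invariants.* Consider a phase with parameter $U$. Put $\ell_0=U/(16\Lambda n)$ and $W_0=n\ell_0$. We claim that the following hold at the start of the phase and after every move and doubling:

$$
s_j>0,\qquad\rho_j\le2,\qquad P\le4p,\qquad R^{-5}\le e_v\le2, \tag{C.1}
$$

$$
\Phi-f^*\le U-8\Lambda(W-W_0)-\beta\sum_i\ell_i\kappa_i. \tag{C.2}
$$

Initially $s_j=1$, $\rho_j\le10\delta^2$ and $e_v=\delta$. Hence (C.1) holds, and $\Phi-f^*\le1+\frac12+\Lambda W_0\le2=U$. Step 4 treats the start of later phases.

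A doubling at market $i$ does not affect (C.1). It raises $\Phi$ by $\ell_i\sum_{v\in\Pi_i}q_v^{-1}\ln(2/e_v)\le\Lambda\ell_i$, where $\ell_i$ is the old load. It raises the right side of (C.2) by $-8\Lambda\ell_i+\beta\ell_i\kappa_i\ge\Lambda\ell_i$. So (C.2) is preserved.

A move, together with its counter increments, preserves (C.2) by Theorem 3.1. It also leaves $s_j>0$ and $\rho_j\le4$. For each variable $u$, one of the constraints $1\pm x_u\ge0$ has slack at most one. For that constraint $j$,

$$
|(E_v)_u|\le\sqrt{\rho_j}\quad\text{for all }v. \tag{C.3}
$$

In particular $e_u\le2$, so the last term of (7) is nonnegative. Since also $c^Tx\ge f^*$, we get $P/(2p)\le\Phi-f^*\le2$. Thus $P\le4p$ and $\rho_j\le(4p)^{1/p}\le2$. Only the lower bound on $e_v$ remains to be checked.

*Step 3: the lower bound on $e_v$.* Suppose that a move decreases $e_v$. It then has type $v$ and $g_{v,v}>0$, so $G_{vv}>w_v$. All quantities in this step are taken just before the move.

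Put $H=\sum_j\rho_j^{p-1}a_ja_j^T/s_j^2$, so that $G=E^THE$. Let $S$ be the set of descendants of $v$, which are settled by Step 1. The columns $E_S$ span all vectors supported on $S$. Subtracting a suitable combination of them from $E_v$ therefore leaves only the diagonal entry, and so

$$
e_v^2H_{vv}\ \ge\ \min_\xi\,(E_v-E_S\xi)^TH(E_v-E_S\xi)\ =\ G_{vv}-G_{vS}G_{SS}^{-1}G_{Sv}.
$$

The last term is absent if $S$ is empty. Otherwise $|G_{uv}|=|g_{u,v}|\le\theta_uw_u$ for $u\in S$. Lemma B.1 and (5) then bound that term by $2\sum_{u\in S}\theta_u^2w_u\le\theta_vw_v/8$. In either case $e_v^2H_{vv}\ge w_v/2$.

Since $1/s_j^2\le\rho_j/\delta^2$ and $\|a_j\|_1\le3$, we have $H_{vv}\le9P/\delta^2\le108\lambda R^4$. Moreover $\ell_0\ge1/(64\lambda R^3)$, because $U\ge2/R$, $\Lambda\le8\lambda R$ and $n\le R$. Hence $w_v\ge\ell_0/R\ge1/(64\lambda R^4)$, and $e_v\ge1/(118\lambda R^4)$. After multiplication by $1-\eta_v$, the entry is still at least $1/(120\lambda R^4)\ge R^{-5}$. This proves (C.1).

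*Step 4: counting and accuracy.* Since $\Phi\ge f^*$, inequality (C.2) gives $W-W_0\le U/(8\Lambda)=2W_0$. Every load thus stays at most $3n\ell_0$, so it doubles at most $\log(3n)$ times. A counter receives less than $K+1$ between resets. Its total increment in the phase is therefore at most $Q$.

Every move adds at least $R^{-3}$ to some counter, so the phase has finitely many moves and terminates. At its end all variables are settled, and Theorem 3.2 gives

$$
\Phi-f^*\le6\Lambda W_0+17\delta=\tfrac38U+17\delta\le\tfrac12U.
$$

Resetting the loads for the next phase only lowers them, which cannot increase $\Phi$. The invariants therefore hold at the start of that phase. After the last phase, $c^Tx-f^*\le\Phi-f^*\le1/R$. ∎

## Appendix D. Proof of Theorem 2.1

By Section 3.1 and Theorem 3.3, Algorithm 1 yields an $\varepsilon$-solution. We now implement it on the network.

*Storage.* Market $i$ stores $\ell_i$, $\kappa_i$, and the entries $x_u$ and $(E_v)_u$ for the variables $u$ that it holds. Only columns $v\in\Pi_i$ occur. These entries determine its own slacks, its own $\rho_j$, and its contributions to (8). A move is specified by $v$, a type and a sign. Every market in $C_v$ applies it in exact rational arithmetic, so the two copies of a connecting variable always agree.

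*Number of tests.* Each pass through the loop of SETTLE$(v)$ calls every child once and makes one test. So the number of tests at $v$ equals the number of calls at $v$ plus the number of moves at $v$. For a variable other than the root, the number of calls equals the number of tests at its parent. In one phase, the number of tests at $v$ is therefore

$$
1+\sum_{u\preceq v}(\text{number of moves at }u)\ \le\ 1+q_v^3Q.
$$

The inequality holds because each of these moves adds at least $q_v^{-3}$ to the counter of any fixed market in $C_v$.

*Communication.* Tests and moves at private variables are local and exact. For a connecting variable $v$, fix a spanning tree of $C_v$. A test adds up the markets' loads and their contributions to at most $h+1$ derivatives along this tree, and then broadcasts the outcome. The signals that start and end the calls to the children of $v$ also travel within $C_v$. One pass through the loop thus uses each link of $C_v$ a constant number of times.

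Loads are sent exactly, as integer multiples of $\ell_0$. By (C.1) and (C.3), all partial sums of the derivatives have absolute value $O(p)$. Each market rounds its contribution to a multiple of $R^{-7}$, so the total error is at most

$$
R^{-6}\le\frac1{4096\lambda R^4}\le\frac{\theta w_v}4.
$$

Each message therefore has $O(h\lambda)$ bits.

A link lies within the clusters of at most $h$ connecting variables. There are $\lambda+1$ phases, and $Q=O(h^3\lambda^2\log n)$ by (3). The traffic on the link is at most

$$
(\lambda+1)\cdot h\cdot(1+Q)\cdot O(h\lambda)=O(h^5\lambda^4\log n).
$$

*Local work.* A market with $q$ private variables takes part in at most $(\lambda+1)q^3Q$ moves and at most $(\lambda+1)(h+q)(1+q^3Q)$ tests. A move multiplies the common denominator of its stored entries by the integer $1/\eta_v=512phq_v$, and the entries stay bounded. Their encoding lengths thus remain polynomial in $q$, $h$ and $\lambda$. Since $p=O(\lambda)$, every contribution to (8) is computed exactly in polynomial time. The logarithms in (7) are never evaluated. ∎

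## Appendix E. Proofs of the Corollaries

**Corollary 4.1.** Put $r_i(y)=c_i-\sum_{j\in J_i}y_ja_j$ and $B=1+NY$. If markets $i$ and $i'$ share $v$, then

$$
|r_{iv}+r_{i'v}|=\min_{|\pi_v|\le B}\big(|r_{iv}+\pi_v|+|r_{i'v}-\pi_v|\big).
$$

Introduce a private variable $\mu_{iv}\in[0,2B]$ for each variable $v$ held by market $i$. Require $\mu_{iv}\ge|r_{iv}\pm\pi_v|$, with opposite signs for the two holders and with $\pi_v=0$ for private $v$. Maximize $\sum_jy_jb_j(\hat z)-\sum_{i,v}\mu_{iv}$ subject to these constraints and $0\le y_j\le Y$.

By hypothesis, this feasible linear program has optimal value $\mathrm{OPT}(\hat z)$. Its connecting variables are the $\pi_v$, so it has the same network and link dimensions as (1). It has at most $4N$ variables and $4N$ constraints.

Rescale the variables to $[-1,1]$, and divide the costs and constraints by a common factor $M=\mathrm{poly}(N,Y)$ so that Assumption 1 holds. Apply Theorem 2.1 with accuracy $\varepsilon'=\varepsilon/((2N+1)M)$. The variable bounds hold exactly, so $y\ge0$ and the cut is valid. The objective is within $M\varepsilon'$ of optimal. Each of the at most $2N$ variables $\mu_{iv}$ falls short of its absolute value by at most $M\varepsilon'$. The right side of (9) at $\hat z$ is therefore at least $\mathrm{OPT}(\hat z)-\varepsilon$. ∎

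**Corollary 4.2.** Put $\varepsilon'=\varepsilon/(8n)$. Market $i$ chooses an $\varepsilon'$-net of its box in the maximum norm, consisting of $O(1/\varepsilon')^D$ interior points. At each point it takes a supporting affine function of $F_i$. Such a function has a slope of $1$-norm at most one and an intercept of absolute value at most two.

Round the coefficients toward zero to rationals, changing the values on the box by at most $\varepsilon'$. The maximum $\hat F_i$ of the rounded functions satisfies $F_i-3\varepsilon'\le\hat F_i\le F_i+\varepsilon'$.

Introduce a private variable $u_i\in[-1,1]$, require $2u_i$ to dominate each rounded function, and divide these constraints by three. Minimizing $\sum_iu_i$ is then an instance of (1) that satisfies Assumption 1, with $L=O(D\log(n/\varepsilon))$. An $\varepsilon'$-solution has

$$
\sum_iF_i(x)\le2\sum_iu_i+6n\varepsilon'\le\min\sum_iF_i+(7n+2)\varepsilon'\le\min\sum_iF_i+\varepsilon.\qquad∎
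$$

## Appendix F. Proof of Proposition 5.1

*Part 1.* Let the market on the left of the link fix its $d$ variables to a point of a grid with spacing $3\varepsilon$, and let all other data be zero. Different grid points require different outputs on the right of the link. That output depends only on the bits exchanged over the link. There are therefore at least $(2/(3\varepsilon))^d$ different transcripts.

*Part 2.* Write the connecting variables as $(u,t)\in[-1,1]^{d-1}\times[-1,1]$, and let $\Gamma=\{1/k,2/k,\dots,1\}^{d-1}$. Market 1 has zero cost, a bit $\sigma_\nu$ for each $\nu\in\Gamma$, and the constraints

$$
t\ \ge\ \frac1{4d}\Big(2\nu^Tu-\|\nu\|_2^2+\frac{\sigma_\nu}{2k^2}\Big),\qquad\nu\in\Gamma,
$$

each divided by two. Market 2 fixes $u=\nu^*$ for some $\nu^*\in\Gamma$ and minimizes $t$. Assumption 1 holds.

At $u=\nu^*$ we have $2\nu^Tu-\|\nu\|_2^2=\|\nu^*\|_2^2-\|\nu-\nu^*\|_2^2$. Distinct grid points are at distance at least $1/k$, so the constraint of $\nu^*$ is the largest, and

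$$
\mathrm{OPT}=\frac{\|\nu^*\|_2^2}{4d}+\frac{\sigma_{\nu^*}}{8dk^2}.
$$

In an $\varepsilon$-solution, $\|u-\nu^*\|_\infty\le\varepsilon$ and $\mathrm{OPT}-\frac52\varepsilon\le t\le\mathrm{OPT}+\varepsilon$. Since $1/(8dk^2)\ge4\varepsilon$, the values of $t$ and $\nu^*$ determine $\sigma_{\nu^*}$.

The output of market 2 depends only on $\nu^*$ and the forward message, and the message does not depend on $\nu^*$. The message therefore determines all $k^{d-1}$ bits $\sigma_\nu$. ∎
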